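# KURTOSIS-BASED BLIND SEPARATION WITH MORE USERS THAN ANTENNAS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the multi-user kurtosis criterion for an array with $m$ antennas and $q\le m$ uncorrelated outputs that receives $p\ge m$ independent users of equal nonzero kurtosis. The channel is memoryless and noiseless, and the statistics are exact. For a Rayleigh channel whose overload $\omega=1-m/p$ is fixed and small, we prove that, with probability tending to one, every local optimum recovers at least $\min\{q,(1-C\omega^{3/4})p\}$ distinct users. Each is recovered within a constant factor of the Wiener error, and the exponent $3/4$ is optimal. For an arbitrary channel with largest Wiener error $\delta$, there is no undesired local optimum when $(p-q)^2\delta$ is below an absolute constant. This condition is sharp up to the value of the constant.

## 1. INTRODUCTION

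An antenna array does not control how many co-channel signals reach it. It is therefore important to know whether blind separation stays globally convergent when the users outnumber the antennas. Papadias [7] proposed maximizing the total absolute kurtosis of uncorrelated outputs, extending the single-output criterion of [11]. He showed that undesired local optima are absent for two users, provided the channel has enough rank to realize every channel/beamformer cascade.

Later global results keep this rank assumption or treat a single output. Sequential extraction is analyzed in [2], and a multi-user algorithm with Gram–Schmidt orthogonalization in [8]. For the joint criterion on the real orthogonal group, the absence of undesired maxima was conjectured in [13]; see Jin [4] and the references there for its proof. With too few antennas, single-output receivers are related to Wiener receivers in [12], and their stationary points are characterized in [10]. Ge and Ma [3] exclude undesired single-output maxima in a superlevel set for random channels. Qu et al. [9] exclude them for incoherent tight frames of limited redundancy.

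Here we analyze the joint criterion in an overloaded array. The single-output results do not transfer, because each output that locks to a user removes a dimension from the others. The last outputs can thus face a heavy overload even when $p/m$ is close to one. For slightly overloaded Rayleigh channels we determine, up to a constant factor, how many users must be left unassigned to exclude undesired optima. We also give a sharp condition for arbitrary channels.

Section 2 describes the model and the conditions satisfied by stable points. Section 3 proves the two positive results, and Section 4 constructs the undesired maxima that show their sharpness. Section 5 concludes.

## 2. STABILITY CONDITIONS

Let $p$ independent, identically distributed, zero-mean complex sources of kurtosis $K_a\ne0$ pass through a $p\times m$ channel $\mathbf C$ of rank $m$ and an $m\times q$ beamformer $W$. The cascade $G=\mathbf CW$ has columns $g_j$, and $g_{ij}$ is the gain from user $i$ to output $j$. That output has kurtosis $K_a\sum_i|g_{ij}|^4$. If $P$ is the orthogonal projector onto the range of $\mathbf C$, criterion (8) of [7] becomes

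$$\max_G\ f(G)=\sum_{i,j}|g_{ij}|^4\qquad\text{subject to}\quad G^HG=\mathbf I,\quad PG=G. \tag{1}$$

Put $s=p-m$ and $\omega=s/p$. Write $P=\mathbf I-VV^H$, where $V$ is $p\times s$ with orthonormal columns. The normalized Wiener error of user $i$ is $1-P_{ii}$, and we set

$$\delta=\max_i\,(1-P_{ii})=\max_i|V^He_i|^2 .$$

Output $j$ *captures* user $i$ if $|g_j-e_i|\le5\sqrt\delta$ after a phase rotation of $g_j$. Its mean squared error is then at most $25\delta$. A local maximum is *undesired* if some output captures no user. Since column phases do not affect (1), we choose them freely.

Throughout, $c$ and $C$ denote positive absolute constants, and $\delta$ is assumed to be below a small one. The rows of $G$ have norm at most one, so no user is captured twice. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $\sigma_b$ for the $b$-th smallest singular value. We often use Schur's test: a matrix with absolute row sums at most $a$ and column sums at most $b$ has spectral norm at most $\sqrt{ab}$ and $\ell_4$ operator norm at most $\max(a,b)$.

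Define

$$\mu_{ij}=|g_{ij}|^2,\qquad \kappa_j=\sum_i\mu_{ij}^2,\qquad R_i=\sum_j\mu_{ij}^2,\qquad T=(\mu_{ij}g_{ij}).$$

Then $\|T\|\le1$. A set subscript selects columns of $G$ and $T$, and rows of other matrices and vectors.

A *successor* of $G$ is a feasible polar factor $G'$ of $PT$. Thus $PT=G'\Lambda'$ with $\Lambda'=G'^HT\succeq0$. This is the iteration of [13], restricted to the range of $P$. A successor maximizes $\mathrm{Re}\,\mathrm{tr}(G'^HT)$ over feasible points, so convexity of $f$ gives $f(G')\ge f(G)$.

**Lemma 1:** *If $g_{ij}>0$ and $|g_j-e_i|\le r\le1/10$, then $|g_j'-e_i|\le4(\sqrt\delta+r^3)$.*

*Proof:* Put $w=g_{ij}^3\ge0.98$ and $a=\sqrt\delta+r^3$. Both $|Te_j-we_i|$ and $|T^He_i-we_j|$ are at most $r^3$. Hence $|PTe_j-we_i|\le a$. Since $\Lambda'^2=T^HPT$, we get $|(\Lambda'^2-w^2)e_j|\le2a$, and positivity of $\Lambda'$ gives $|(\Lambda'-w)e_j|\le2a/w$. Multiplying by $G'$ yields $w|g'_j-e_i|\le2a/w+a$. □

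Suppose that $G$ captures the users in a set $A$, and label the corresponding outputs by these users. Without its diagonal, $T_A$ has absolute row sums at most $5\sqrt\delta$ and column sums at most $125\delta^{3/2}$. Therefore every $x\in\mathbb C^p$ satisfies

$$|x_A|\le1.1\left(|T_A^Hx|+25\delta|x|\right),\qquad \|x_A\|_4\le1.1\left(|T_A^Hx|+5\sqrt\delta\,\|x\|_4\right). \tag{2}$$

Call $G$ *stable* if it is stationary for (1) and has a negative semidefinite Hessian. Every local maximum is stable. Consider the perturbations $e^{\epsilon\Omega}G$, where $\Omega$ is skew-Hermitian and acts in the range of $P$. Stationarity says that $M=PTG^H$ is Hermitian. Consequently

$$PT=G\Lambda,\qquad M=G\Lambda G^H,\qquad |Mx|=|T^Hx|\ \text{ if }Px=x, \tag{3}$$

where $\Lambda=G^HT$ is Hermitian and has diagonal entries $\kappa_j$.

With $\Delta=\Omega G$, the coefficient of $\epsilon^2$ in $f(e^{\epsilon\Omega}G)$ is

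$$2\sum_{i,j}\left[\mu_{ij}|\Delta_{ij}|^2+2(\mathrm{Re}\,\bar g_{ij}\Delta_{ij})^2\right]-2\,\mathrm{tr}(M\Omega^H\Omega).$$

Taking $\Omega=\sqrt{-1}\,xx^H$ shows that $M\succeq0$ at a stable point. Such a point is therefore its own successor. Taking $\Omega=xg_j^H-g_jx^H$, with $Px=x$ and $x\perp g_j$, gives

$$3\sum_i(\mathrm{Re}\,\bar g_{ij}x_i)^2\le3\sum_{i,l}(\mathrm{Re}\,\bar g_{il}\Delta_{il})^2\le\kappa_j|x|^2+x^HMx. \tag{4}$$

The next proof adapts the rank-two rotation at a largest entry used in [4].

**Lemma 2:** *At a stable point, either output $j$ captures user $i$ or $\mu_{ij}\le C\sqrt\delta$.*

*Proof:* Take $g_{ij}=\sqrt u>0$ and $x=Pe_i-\sqrt u\,g_j$. Up to a vector of norm at most $\sqrt\delta$, column $j$ of $\Delta$ equals $e_i-\sqrt u\,g_j$. Also $\Delta_{il}=-\sqrt u\,g_{il}$ for $l\neq j$. The middle term of (4) is thus at least

$$3u\left[(1-u)^2+\kappa_j+R_i-2u^2\right]-C\sqrt\delta .$$

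From $M=PTG^H$ we get $M_{ii}=R_i+O(\sqrt\delta)$ and $e_i^HMg_j=u^{3/2}+O(\sqrt\delta)$. The right side of (4) is therefore $\kappa_j+R_i-2u^2+O(\sqrt\delta)$, and

$$3u(1-u)^2\le(1-3u)(\kappa_j+R_i-2u^2)+C\sqrt\delta. \tag{5}$$

If $u\ge1/3$, then $(1-u)^2\le C\sqrt\delta$, so $r=|g_j-e_i|\le1/10$. Lemma 1 with $G'=G$ gives $r\le4\sqrt\delta+4r^3$, and hence $r\le5\sqrt\delta$.

Now let $u<1/3$ be the largest of the remaining $\mu_{ij}$. If its row or column contains a capturing entry, then $u\le25\delta$. Otherwise $\kappa_j,R_i\le u$, and (5) reduces to $u(1-u)(1+3u)\le C\sqrt\delta$. □

## 3. ABSENCE OF UNDESIRED MAXIMA

Lemma 2 settles the case $\delta=0$. For $\delta>0$ it leaves outputs that are spread over many users. Their curvature can be as small as $1/p$, far below the error in (5), so we need perturbations that keep all capturing outputs exactly fixed.

Let $G$ be stable, with $\delta>0$. Suppose that the set $J$ of outputs that capture no user is nonempty. Let $I$ be the complement of the captured set $A$, and put

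$$\mu=\max_{i,\ j\in J}\mu_{ij}\le C\sqrt\delta,\qquad S=\sum_{j\in J}\kappa_j .$$

The *mass* of a set of entries is the sum of their $\mu_{ij}^2$. Within the columns $J$, each row has mass at most $\mu$.

Let $\mathcal Y$ be the orthogonal complement of the columns of $G_A$ in the range of $P$, and let $\Pi$ be its projector. Since $\Pi G=[\,0\ \ G_J]$,

$$\dim\mathcal Y=|I|-s,\qquad \mathrm{tr}(\Pi M)=S,\qquad \|M\Pi\|_F^2\le\|T_J\|_F^2\le\mu S. \tag{6}$$

For $j\in J$ we have $|T^Hg_j|=|PTe_j|\le\sqrt{\mu\kappa_j}$. By (2),

$$|(g_j)_A|\le C\sqrt\delta,\qquad \text{mass}(A\times J)\le C\delta S. \tag{7}$$

For $B\subset I$, let $\Pi'$ project onto $\{x\in\mathcal Y:x_B=0\}$. The projector $\Pi''=\Pi-\Pi'$ has rank at most $|B|$. Define

$$L=\{i\in I\setminus B:\ \Pi'_{ii}<0.99\},\qquad J_0=\{j\in J:\ |\Pi''g_j|^2>0.01\}.$$

Notice that $|J_0|\le100|B|$.

**Lemma 3:** *The set $(L\times J)\cup(B\times J_0)$ has mass at least $S/5$.*

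*Proof:* We sum (4) over the vectors $x=u-g_j(g_j^Hu)$, where $j\in J$ and $u$ runs through two families.

- For each $i\in I\setminus(B\cup L)$, take $u=g_{ij}\Pi'e_i$. Since $|g_j^Hu|\le\sqrt\mu$, the left side of (4) is at least $3(0.99-\sqrt\mu)^2\mu_{ij}^2\ge2.9\mu_{ij}^2$.
- If $j\notin J_0$, also take $u=\Pi''g_j$. This vector agrees with $g_j$ on $B$, and $g_j^Hu=|u|^2\le0.01$. The left side is at least $2.9\sum_{i\in B}\mu_{ij}^2$.

Because $M\succeq0$ and $g_j^HMg_j=\kappa_j$, each right side is at most

$$\kappa_j|u|^2+1.1\,u^HMu+11\kappa_j|g_j^Hu|^2 .$$

For fixed $j$ we have $\sum|u|^2\le1.01$ and $\sum|g_j^Hu|^2\le\mu+10^{-4}$. Over all $j$ we have $\sum uu^H\preceq\Pi'+\Pi''=\Pi$. By (6), the right sides total at most $2.2S$.

The entries appearing on the left thus have mass at most $0.76S$. All other entries of $G_J$ lie in the stated set or in $A\times J$, and (7) completes the proof. □

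**Lemma 4:** *Let $C\sqrt\delta\le\sigma\le1/10$. If at most $d$ singular values of $V_I$ are below $4\sigma$, then*

$$|L|\le400\left(d+|B|+\mu S/\sigma^2\right).$$

*Proof:* Let $\mathcal Z$ be spanned by the eigenvectors of $M$ in the range of $P$ whose eigenvalues are below $\sigma$. Let $Q$ be its projector. For unit $x\in\mathcal Z$, (2) and (3) give $|x_A|\le2\sigma$. Hence $|x_I|\ge0.9$, while

$$|V_I^Hx_I|=|V_A^Hx_A|\le2\sigma .$$

So $x_I$ cannot lie in the span of the left singular vectors of $V_I$ with singular values at least $4\sigma$. It follows that $\dim\mathcal Z\le\dim\mathcal Y+d$.

By (6), $\mathrm{tr}(\Pi Q)\ge\dim\mathcal Y-\mu S/\sigma^2$. Therefore

$$\|(\mathbf I-\Pi')Q\|_F^2=\dim\mathcal Z-\mathrm{tr}(\Pi'Q)\le d+|B|+\mu S/\sigma^2 .$$

For $i\in I$, Lemma 2 gives $|MPe_i|\le|T^He_i|+\sqrt\delta=O(\sqrt\delta)$. The lower bound on $\sigma$ then ensures $|(\mathbf I-Q)e_i|\le0.05$. Every $i\in L$ consequently has $|(\mathbf I-\Pi')Qe_i|\ge0.05$. Summing the squares proves the claim. □

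We now treat two classes of channels.

### Arbitrary channels

Take $B=\emptyset$, $\sigma=1/10$ and $d=s$. Lemmas 3 and 4 give $S\le2000\mu(s+100\mu S)$, so $S\le Cs\mu$.

By (7), every column of $G_J$ has at least half its energy on $I$. As $|I|=|J|+p-q$, one of the following holds.

- If $|J|\le p-q$, then $\mu\ge1/(2|I|)\ge1/(4(p-q))$.
- If $|J|>p-q$, then $S\ge|J|/(4|I|)\ge1/8$, and hence $s\mu\ge c$.

Since $s\le p-q$ and $\mu\le C\sqrt\delta$, both cases force $(p-q)\sqrt\delta\ge c$. This proves our first result.

**Theorem I:** *There is an absolute constant $c>0$ such that, for every channel with $(p-q)^2\delta\le c$, every stable point of (1) captures $q$ distinct users.*

The hypothesis includes our standing assumption that $\delta$ is small, because $p=q$ implies $\delta=0$.

### Rayleigh channels

We first show that an undesired stable point is impossible if, for suitable absolute constants $C_1,C_2$, every set $I'$ of at least $|I|-1$ users satisfies

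$$\sigma_3(V_{I'})\ge4C_1\sqrt\delta,\qquad \sigma_1(V_{I'})>C_2\,\delta^{3/4}. \tag{8}$$

*Step 1: the mass concentrates on a bounded number of entries.* Put $\sigma=C_1\sqrt\delta$ and $D=\lceil2+\mu S/\sigma^2\rceil$. Order the rows of $I$ by their masses $r_1\ge r_2\ge\cdots$ within the columns $J$, and extend the sequence by zeros. Fix an integer $N$ with $\ln N\ge8000$. Since $\sum r_b\le S$ and $\sum_{b=D}^{ND}1/b\ge\ln N$, some $b\in[D,ND]$ satisfies

$$b\,r_{b+1}\le S/8000 .$$

Let $B$ consist of the first $b$ rows, or of all of $I$ if it is smaller. Lemma 4 with $d=2$ gives $|L|\le800b$. So $L\times J$ has mass at most $S/10$, and Lemma 3 yields

$$\text{mass}(B\times J_0)\ge S/10 .$$

In particular $S\le10ND\mu$, which implies $D\le3+10ND\mu^2/\sigma^2$. As $\mu\le C\sqrt\delta$, a large enough $C_1$ forces $D\le6$. The size of $B\times J_0$ is now bounded by an absolute constant. One of its entries $(i,j)$ therefore satisfies

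$$S\le C\mu_{ij}^2\le C\delta. \tag{9}$$

*Step 2: user $i$ is nearly absent from $\mathcal Y$.* Take $g_{ij}>0$ and $x=\Pi e_i-g_{ij}g_j$, so that $x_i=|x|^2=\Pi_{ii}-\mu_{ij}$. By (4) and (6), $3\mu_{ij}|x|^4\le2S|x|^2$. With (9), this gives

$$\Pi_{ii}\le\mu_{ij}+S/\mu_{ij}\le C\sqrt\delta .$$

*Step 3: the other missed users have a small singular value.* Let $x\in\mathcal Y$ be a unit vector. Step 2 gives $|x_i|\le C\delta^{1/4}$. Equations (2), (3), (6) and (9) give $|x_A|\le C\delta^{3/4}$. With $I'=I\setminus\{i\}$, the relation $V^Hx=0$ yields

$$|V_{I'}^Hx_{I'}|\le|x_A|+\sqrt\delta\,|x_i|\le C\delta^{3/4},\qquad |x_{I'}|\ge1/2 .$$

The restriction of $\mathcal Y$ to $I'$ has dimension $|I'|-s+1$. It must therefore meet the $s$-dimensional range of $V_{I'}$ nontrivially. Thus $\sigma_1(V_{I'})\le C\delta^{3/4}$, which contradicts (8) for large $C_2$.

*Step 4: verification of (8).* Let $\mathbf C$ have i.i.d. standard complex Gaussian entries. Its range is uniformly distributed, so we may take $V=X(X^HX)^{-1/2}$, where $X$ is $p\times s$ and standard complex Gaussian. Assume that $\omega$ is small and $s\ge3$. Each $1-P_{ii}$ has the $\mathrm{Beta}(s,m)$ law. Standard tail bounds thus give $\delta\le2\omega$ and $\|X\|\le2\sqrt p$, except with probability $Cpe^{-cs}$.

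Set $\theta=C_3\omega^{3/4}$. For $b\in\{1,3\}$, put $a=\frac14(\theta/16)^{1/b}\ge\theta/64$. For a fixed $s\times b$ matrix $Z$ with orthonormal columns, each row of $XZ$ has squared norm at most $4a$ with probability at most $(4a)^b=\theta/16$. By Chernoff's bound, there are at most $\theta p/4$ such rows, except with probability $e^{-c\theta p}$.

The matrices $Z$ have a Frobenius $(\theta/100)$-net of size $(C/\theta)^{6s}$. A union bound over this net is valid because $\omega\ln(C/\theta)/\theta$ is small. Replacing any $Z$ by its net point changes at most $\theta p/4$ rows of $XZ$ by more than $\sqrt a$. Hence, for every $Z$, at most $\theta p/2$ rows have squared norm below $a$.

All sets with $|I'|\ge\theta p$ therefore satisfy $\|X_{I'}Z\|_F^2\ge a\theta p/2$ for every $Z$. Consequently

$$\sigma_b(V_{I'})^2\ge c\,\theta^{1+1/b},\qquad b=1,3 .$$

For large $C_3$ these inequalities imply (8). So $J\ne\emptyset$ requires $|I|<\theta p+1$. We have obtained the main result.

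**Theorem II:** *There are absolute constants $c,C>0$ with the following property. For a Rayleigh channel with $\omega\le c$, with probability at least $1-Cpe^{-cs}$, we have $\delta\le2\omega$, and for all $q\le m$ every stable point of (1) captures at least*

$$\min\left\{q,\ (1-C\omega^{3/4})\,p\right\}$$

*distinct users. In particular, there is no undesired local maximum when $q\le(1-C\omega^{3/4})p$.*

Both theorems also describe the Riemannian gradient flow of (1). This flow converges because the objective and the compact constraint manifold are real analytic [1]. The initial points attracted to unstable stationary points have measure zero, by [5] applied to the time-one map. The limit thus has the stated capture property for almost every initialization.

## 4. EXAMPLES OF UNDESIRED MAXIMA

**Theorem III:** *There are absolute constants $c,C>0$ such that the following hold.*

*(a) If $s+1$ divides $p$ and $Cp^{1/3}\le s\le cp$, there is a channel, all of whose Wiener errors equal $s/p$, for which (1) has an undesired local maximum with $q=m$.*

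*(b) Let $p\to\infty$ with $s/p$ tending to a limit in $(0,c)$, and let $3s\le p-q\le c\,\omega^{3/4}p$. For a Rayleigh channel, (1) has an undesired local maximum with probability tending to one.*

In (a), $(p-q)^2\delta=s^3/p$, so Theorem I is sharp up to its constant. Part (b) shows the same for Theorem II.

Both proofs use one observation. Suppose that $\mathcal N$ is a nonempty compact set of feasible points whose successors all lie in the interior of $\mathcal N$, relative to the feasible set. Then a successor of a maximizer of $f$ on $\mathcal N$ is a local maximum of (1).

We write $E_A$ for the matrix with columns $e_l$, $l\in A$. Our sets $\mathcal N$ require output $l$ to capture user $l$ for all $l\in A$. By Lemma 1, successors satisfy this requirement strictly. It also holds for the polar factor $U$ of any matrix $P[E_A\ \ v]$ of norm at most one, with or without the column $v$. Indeed, its positive factor $\Sigma$ gives $U_{ll}=\Sigma_{ll}\ge(\Sigma^2)_{ll}=P_{ll}\ge1-\delta$.

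*Proof of (a):* Put $n=s+1$ and

$$V_{la}=p^{-1/2}e^{2\pi\sqrt{-1}\,la/n},\qquad a=1,\dots,s .$$

Let $I=\{1,\dots,n\}$ and let $A$ be its complement. All singular values of $V_I$ are at least $\sqrt\delta$. The kernel of $V_I^H$ is spanned by the constant unit vector $g_0$ on $I$, which we extend by zero.

Define $\mathcal N$ by the capture requirement and $|g_q-g_0|\le r=\delta^{1/3}$, up to phase. Appending $g_0$ to the polar factor of $PE_A$ gives a point of $\mathcal N$.

For $G\in\mathcal N$, the last column of $T$ is $t=g_0/n+O(r/n+r^3)$. Let $r'$ be the distance, up to phase, from $g'_q$ to $g_0$. Since $\Lambda'$ is Hermitian and $G_A'^Hg'_q=0$,

$$|T_A^Hg'_q|=|G_A'^Ht|\le C\left((r+r')/n+r^3\right).$$

Moreover, $V^Hg'_q=0$ implies $r'\le C|(g'_q)_A|/\sqrt\delta$. Using (2), we obtain

$$r'\le C\left(\sqrt\delta+\frac{r+r'}{n\sqrt\delta}\right).$$

Hence $r'<r$ when $\delta$ is small and $n\sqrt\delta$ is large. At the resulting local maximum, every gain of the last output is at most $n^{-1/2}+r$, so it captures no user. □

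*Proof of (b):* We construct a point whose last output is held at a small gain for user 1. All estimates below hold with probability tending to one.

*Selection of the missed users.* Represent $V$ by $X$ as in Step 4. After a unitary transformation on the right, the first row of $X$ is $(\xi_1,0,\dots,0)$, with $\xi_1^2=(1+o(1))s$. The other rows remain independent Gaussian vectors. Write $X=[\xi\ \ X']$.

Put $n=p-q$, $\gamma=10^{-3}$ and $b=\gamma s\sqrt\omega/n$. Let $I'$ consist of the first $n$ indices $l>1$ with $b\le|\xi_l|^2\le2b$. There are enough of them, since their number is at least $0.8pb\ge n$. Let $I=I'\cup\{1\}$ and let $A$ be its complement.

The matrix $X'_{I'}$ is Gaussian and independent of $\xi$. As $n\ge3s$, its least singular value is at least $0.7\sqrt s$. Also $|\xi_{I'}|^2\le2\gamma s\sqrt\omega$. Thus $\sigma_1(X_I)\ge0.6\sqrt s$, and

$$\sigma:=\sigma_1(V_I)=\sigma_1(PE_A)\ge\sqrt\omega/4 .$$

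Let $\Pi_0$ project onto the vectors of the range of $P$ that are supported on $I$. This subspace is the orthogonal complement of the range of $PE_A$ within the range of $P$. Let $\zeta$ be the squared distance from $\xi_{I'}$ to the range of $X'_{I'}$, so that $\zeta=(1-s/n+o(1))|\xi_{I'}|^2$. Then

$$\rho:=(\Pi_0)_{11}=\frac{\zeta}{\xi_1^2+\zeta}\in\left[\tfrac12\gamma\sqrt\omega,\ 3\gamma\sqrt\omega\right].$$

Put $g_0=\Pi_0e_1/\sqrt\rho$.

*A reference family.* For $\sqrt\rho/2\le y\le2\sqrt\rho$, let $U_y$ be the polar factor of $F_y=P[E_A\ \ y^3e_1]$. Notice that $y^3/\sigma\le\sqrt\rho/10$. Resolving $F_y$ along $g_0$ and the range of $PE_A$ gives

$$\sigma_1(F_y)\ge y^3\sqrt\rho/3\ge c\,\omega .$$

The last column of $U_y$ is $u=\alpha g_0+x$, with $x$ in the range of $PE_A$. Because $U_y^HF_y$ is Hermitian,

$$\sigma|x|\le|u_A|\le|F_y^Hu|=|F_ye_q|\le y^3 .$$

It follows that

$$0.89\sqrt\rho\le|(U_y)_{1q}|\le1.1\sqrt\rho. \tag{10}$$

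Call $(1,q)$ and the positions $(l,l)$, $l\in A$, *principal*. We claim that all other entries of $U_y$ are $o(1)$, uniformly in $y$.

Condition on $\xi$. Let $O_A$ and $O_{I'}$ be independent Haar unitaries subject to fixing $\xi_A$ and $\xi_{I'}$. The law of $U_y$ is unchanged by left multiplication with $\mathrm{diag}(O_A,O_{I'},1)$ together with right multiplication with $\mathrm{diag}(O_A^H,1)$. Each resulting entry is a 2-Lipschitz function of these unitaries. By concentration on the unitary group [6], it differs from its mean by more than $\epsilon$ with probability at most $Ce^{-cs\epsilon^2}$.

Apart from a multiple of the identity in the $A\times A$ block, the mean consists of bounded multiples of outer products of $\xi_A/|\xi_A|$, $\xi_{I'}/|\xi_{I'}|$ and the scalar 1. Both vectors have entries $o(1)$. A union bound over the entries and a grid of values of $y$ proves the claim, since $U_y$ is Lipschitz in $y$ by (11) below.

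*Perturbation of the polar factor.* Suppose that the singular values of $F$ lie in $[\nu,2]$, with $\nu\le1/2$. If $\|\mathcal E\|\le\nu/2$ and $\|D-\mathbf I\|\le1/2$, then

$$\|\mathrm{pol}(F+\mathcal E)-\mathrm{pol}(F)\|\le\frac{C\|\mathcal E\|}{\nu},\qquad \|\mathrm{pol}(FD)-\mathrm{pol}(F)\|\le C\|D-\mathbf I\|\ln\frac1\nu. \tag{11}$$

To verify this, write $\mathrm{pol}(F)=\frac2\pi\int_0^\infty FR\,d\tau$, where $R=(F^HF+\tau^2)^{-1}$. The derivative of $FR$ in the direction $\mathcal E$ is

$$(\mathbf I-FRF^H)\mathcal ER-FR\,\mathcal E^HFR .$$

Its norm is at most $2\|\mathcal E\|/(\nu^2+\tau^2)$. If $\mathcal E=FZ$, the identity $(\mathbf I-FRF^H)F=\tau^2FR$ also gives the bound $2\|Z\|/\sqrt{\nu^2+\tau^2}$, which we use for $\tau\le1$. Integrating over $\tau$ and along the segment between the two matrices proves (11).

*The invariant set.* Choose the column phases to make the principal entries positive. Let $\mathcal E$ be $T$ with these entries set to zero. Define $\mathcal N$ by the capture requirement and

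$$\sqrt\rho/2\le g_{1q}\le2\sqrt\rho,\qquad \|\mathcal E\|\le\omega^{5/2}.$$

By (10) and Schur's test, $\mathcal N$ contains every $U_y$.

For $G\in\mathcal N$ and $y=g_{1q}$, we have $PT=F_yD+P\mathcal E$, where $D$ is diagonal and $\|D-\mathbf I\|\le C\omega$. By (11),

$$\|G'-U_y\|\le C\left(\omega\ln(1/\omega)+\omega^{3/2}\right)\le\omega^{0.9}.$$

This is much smaller than $\sqrt\rho$, so (10) places $|g'_{1q}|$ strictly inside its interval. The inequality $|a+a'|^3\le4|a|^3+4|a'|^3$ and Schur's test give

$$\|\mathcal E'\|\le4\omega^{2.7}+o(1)<\omega^{5/2}.$$

Thus $G'$ is interior to $\mathcal N$, and $\mathcal N$ contains a local maximum. All gains of its last output are $O(\omega^{1/4})$, so this maximum is undesired. □

## 5. CONCLUSIONS

The joint kurtosis criterion can remain globally convergent when the number of excess users is proportional to the array size. For large Rayleigh channels of small fixed overload $\omega$, the largest fraction of unassigned users at which undesired maxima occur is of order $\omega^{3/4}$. For arbitrary channels, the sharp sufficient condition is $(p-q)^2\delta\le c$.

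Our constants are far from practical values, and the analysis uses exact statistics. We have not treated the penalized criterion of [7]. For Rayleigh channels of fixed overload with $q=m$, Theorem II bounds the number of users that can be lost, but we have not proved that undesired maxima occur there.
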